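\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CPT}{\mathrm{CPT}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\code}{\mathrm{code}}

\title{Under the RSA Assumption, Incomplete Acyclic CP-Nets Are Not Efficiently Learnable from Queries with Arbitrary Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Acyclic Conditional Preference Networks (CP-nets) can be learned in polynomial time from membership and equivalence queries if every counterexample is a swap, that is, a pair of objects differing in one attribute. For arbitrary counterexamples, the corresponding result was obtained for tree-structured networks. This article proves that, under the RSA assumption, it fails for the class of all (possibly incomplete) acyclic binary CP-nets, with CP-nets as hypotheses. It fails even when the learner knows all preference statements of the target but one. Under the same assumption we determine the exact role of the indegree $k$. Polynomial-time learning is possible if and only if $k=O(\log n)$, where $n$ is the number of attributes, and for no $\varepsilon>0$ can networks with $s$ statements be learned in time $2^{(1-\varepsilon)k}\,\mathrm{poly}(n,s)$. Since $2^{k+o(k)}\,\mathrm{poly}(n)$ membership queries on swaps are known to suffice, equivalence queries with arbitrary counterexamples do not lower the exponent.
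\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A system that acts for a user needs a model of that user's preferences, and it usually has to obtain the model by asking questions. When objects have many attributes, a standard choice of model is the Conditional Preference Network, or CP-net~\cite{BBDHP04}. A CP-net lists statements of the form ``given these values of the parent attributes, this value of the attribute is better than that one.'' One object is preferred to another if it can be reached from it by a sequence of such improvements.

Two algorithms describe what is known about the efficient exact learning of acyclic binary CP-nets. Koriche and Zanuttini~\cite{KZ10} use membership and equivalence queries, and their cost is polynomial in the number $n$ of attributes and the number $s$ of statements. Alanazi, Mouhoub and Zilles~\cite{AMZ18} use membership queries alone, and their cost is $2^{k+o(k)}\,\mathrm{poly}(n)$ when attributes have at most $k$ parents. The two bounds can be exponentially far apart, because a user may hold a preference in only a few of the $2^k$ contexts of an attribute.

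Both algorithms work with \emph{swaps}, which are pairs of objects that differ in one attribute. For membership queries this restriction is the learner's own choice. For equivalence queries it is a demand on the user, who must answer a wrong hypothesis by pointing to a single wrong or missing improvement. It would be more natural to let the user return any comparison that the hypothesis gets wrong. Koriche and Zanuttini handled such counterexamples for tree-structured CP-nets. As far as we know, it has remained open whether this can be done in polynomial time for acyclic CP-nets in general. Alanazi et al.\ close their article with the related question of whether access to all pairs of objects would make their algorithms more efficient.

We answer the first question negatively, and we show that with regard to the second no gain in the exponent is possible, even with equivalence queries. All of the following lower bounds assume that RSA is hard to invert. They concern CP-nets whose tables may be incomplete, and learners whose hypotheses are CP-nets.

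(a) Acyclic binary CP-nets are not learnable in polynomial time from membership and equivalence queries on arbitrary pairs. This holds for randomized learners that are told the graph of the target and all of its statements except one.

(b) For every $\varepsilon>0$ and every large enough constant $C$, a polynomial-time learner needs more than $2^{(1-\varepsilon)k}$ queries on networks of indegree $k=C\lceil\log n\rceil$ with at most $n$ statements. The membership query algorithm of~\cite{AMZ18} thus has the best possible exponent.

(c) The class of acyclic binary CP-nets of indegree at most $k(n)$ is learnable in polynomial time in this model if and only if $k(n)=O(\log n)$.

The main difficulty is the strength of a membership query. Deciding preference in an acyclic CP-net is NP-hard~\cite{BBDHP04}. If a circuit is embedded in the target in the obvious way, the learner can use the oracle to find satisfying inputs for it, and so break whatever cryptography the circuit contains. We construct an acyclic CP-net in which the answer to \emph{every} query can be computed from a small and controlled amount of secret information.

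\section{Related Work}\label{sec:related}

We first review results on learning CP-nets and then name the sources of the ideas in our construction.

\subsection{Learning CP-Nets}

Koriche and Zanuttini~\cite{KZ10} studied CP-nets in Angluin's query model~\cite{Ang88}. They showed that equivalence queries alone do not suffice. With swap counterexamples and membership queries, they learn an acyclic binary CP-net with $s$ statements and $e$ edges using $O(s+e\log n)$ queries. Alanazi et al.~\cite{AMZ18} learn each table from membership queries by means of universal sets and a binary search due to Damaschke~\cite{Dam00}. Their lower bounds come from the teaching dimension over swaps, and so do not apply once equivalence queries are available.

Dimopoulos et al.~\cite{DMA09} proved hardness results for passive learning from arbitrary comparisons. Neither these nor the hardness of deciding preference constrain a query learner, which need not fit a sample or evaluate its own hypothesis. Networks of constant indegree, for instance, are efficiently learnable from membership queries.

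\subsection{Cryptographic Limits on Query Learning}

The use of digital signatures to make membership queries useless is due to Angluin and Kharitonov~\cite{AK95}. In their setting an unsigned query is simply rejected. That is not available here: a query to a CP-net sets the internal variables of the verifier as well, and it quantifies over all intermediate states. Chains of secrets that force queries to be asked in sequence appear in the work of Fischlin~\cite{Fis01}. The picture of a long path on which one can walk but not jump comes from the sink-of-verifiable-line problem, see~\cite{BPR15}. Our signatures are those of Micali, Rabin and Vadhan~\cite{MRV99}, which build on work of Shamir~\cite{Sha83}.

\subsection{Long Computations in Acyclic Networks}

Boutilier et al.~\cite{BBDHP04} exhibited exponentially long improving sequences in multi-valued acyclic CP-nets, and Jonsson et al.~\cite{JJL14} encoded long computations in planning problems with acyclic causal graphs. Our clock is a variant of the reflected Gray code. Our schedule follows the compute, use and erase pattern of Bennett~\cite{Ben89}, and its tree of secrets resembles the proofs of sequential work of Cohen and Pietrzak~\cite{CP18}. Our locks are trees of Muller C-elements~\cite{MB59}.

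\section{Background}\label{sec:background}

Logarithms are to base $2$. Table~\ref{tab:notation} collects the notation of the later sections.

\begin{table}
\centering\small
\begin{tabular}{|l|l|}
\hline
notation&meaning\\\hline\hline
$n$, $k$, $s$&number of variables, bound on the indegree, bound on the size\\\hline
$\lambda$, $\sigma(u)$&security parameter, signature of the message $u$\\\hline
$B=2^h$, $L$&branching and depth of the tree of signed messages\\\hline
$W$, $R$, $D$&wires of the verifier, cells of a register, depth of a lock\\\hline
$t(a)$; $t_0,\dots,t_L$&time shown by the outcome $a$; digits of a time $t$\\\hline
$\mu_\ell$, $X_{\ell,i}$&selector and $i$th register of level $\ell$\\\hline
$v$, $Z$, $\gamma$&variable with the hidden statement, its parents, the hidden context\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Conditional Preference Networks}

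All variables take values in $\{0,1\}$. An \emph{outcome} assigns a value to each of the $n$ variables, and $a[U]$ is the restriction of the outcome $a$ to a set $U$ of variables.

\begin{definition}[\cite{BBDHP04}]
A CP-net gives each variable $x$ a set $Pa(x)$ of other variables, its parents, and a table $\CPT(x)$. The table is a set of statements. Each statement names a context, which is an assignment to all of $Pa(x)$, and the value of $x$ preferred in that context. Each context has at most one statement.
\end{definition}

The \emph{size} of a CP-net is its number of statements. The net is \emph{complete} if every context has a statement, \emph{acyclic} if the parent relation has no cycle, and \emph{$k$-bounded} if all parent sets have at most $k$ elements.

An \emph{improving flip}, or just \emph{flip}, changes one variable to the value that its table prefers in the current context. The net entails $b\succ a$ if a nonempty sequence of flips leads from $a$ to $b$. In an acyclic net no such sequence returns to its start~\cite{BBDHP04}. We allow parents that have no influence on a table. Deleting them does not change $\succ$ and does not increase the size.

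\subsection{Learning from Queries}

The learner receives $n$ and bounds $k$ and $s$ on the indegree and the size of the target. A \emph{membership query} is any pair $(a,b)$ of outcomes, and the answer says whether the target entails $b\succ a$. An \emph{equivalence query} is a CP-net over the same variables, given as a list of statements. It may be cyclic and may have any indegree. If it entails the same pairs as the target, the oracle says so. Otherwise the oracle returns a pair on which the two differ, and it may choose \emph{any} such pair.

The learner \emph{identifies} the target if it outputs an equivalent CP-net. It \emph{learns} a class if it does so with probability at least $1/2$ for every target in the class and every correct oracle. A class is \emph{efficiently learnable} if it is learned in time polynomial in $n$ and $s$.

\subsection{Unique Signatures}

A function of $\lambda$ is negligible if it is $\lambda^{-\omega(1)}$. We use the RSA assumption with a large prime exponent, as in~\cite{MRV99}.

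\begin{definition}[RSA assumption]
Let $m$ be the product of two random $\lfloor\lambda/2\rfloor$-bit primes, let $e$ be a random $(\lambda+1)$-bit prime, and let $x\in\mathbb{Z}_m^*$ be random. Every probabilistic polynomial-time algorithm, given $(m,e,x)$, finds an $e$th root of $x$ modulo $m$ with only negligible probability.
\end{definition}

The assumption enters only through the following known fact, whose proof is included in the appendix. We identify $\lambda$-bit strings with integers.

\begin{lemma}[based on \cite{MRV99,Sha83}]\label{lem:sig}
Under the RSA assumption, there are a probabilistic polynomial-time generator of key pairs $(pk,sk)$ and a deterministic polynomial-time predicate $\Ver(pk,u,z)$, where $u,z\in\{0,1\}^\lambda$, such that the following holds for every polynomial $M$.
\begin{enumerate}
\item Except with negligible probability over the keys, each message $u<M(\lambda)$ has exactly one accepted string $z=\sigma(u)$, and $\sigma(u)$ can be computed from $sk$ in polynomial time.
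\item A probabilistic polynomial-time algorithm that receives $pk$ and may request signatures of messages below $M(\lambda)$ has only negligible probability of producing $(u,\sigma(u))$ for some $u<M(\lambda)$ that it did not request.
\end{enumerate}
\end{lemma}

\section{The Complexity of Learning from Arbitrary Counterexamples}\label{sec:main}

Our main result is the following. Table~\ref{tab:summary} sets it beside the known upper bounds.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Suppose that the RSA assumption holds. For every $\varepsilon\in(0,1)$ there is a $C_0$ such that the following is true for every integer $C\ge C_0$, with $k=C\lceil\log n\rceil$. For all large $n$ there are a distribution on $k$-bounded acyclic binary CP-nets with $n$ variables and size at most $n$, and a correct equivalence oracle for each of them, such that every probabilistic learner that runs in time polynomial in $n$ and asks at most $2^{(1-\varepsilon)k}$ membership and equivalence queries identifies the target with probability $o(1)$. This remains true if the learner is given the graph of the target and all of its statements but one.
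\end{restatable}

\begin{table}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
equivalence queries&number of queries&source\\\hline\hline
swap counterexamples&$O(s+nk\log n)$&\cite{KZ10}\\\hline
none&at most $n2^{k+o(k)}\log n$&\cite{AMZ18}\\\hline
arbitrary counterexamples&more than $2^{(1-\varepsilon)k}$ for $s=n$, under RSA&Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Polynomial-time learning of possibly incomplete $k$-bounded acyclic binary CP-nets with membership queries, for $k=C\lceil\log n\rceil$ and $C\ge C_0(\varepsilon)$.}\label{tab:summary}
\end{table}

The polynomial that bounds the running time may depend on $C$, and may be much larger than $2^k$. We record two consequences.

\begin{corollary}\label{cor:exponent}
Under the RSA assumption, there is no $\varepsilon>0$ for which one algorithm learns the $k$-bounded acyclic binary CP-nets, for all $k$, in time $\mathrm{poly}(n,s,2^k)$ and with $2^{(1-\varepsilon)k}\,\mathrm{poly}(n,s)$ membership and equivalence queries.
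\end{corollary}

\begin{proof}
We may assume $\varepsilon<1$. Take $s=n$ and $k=C\lceil\log n\rceil$ with $C$ large. The algorithm then runs in time polynomial in $n$ and asks at most $2^{(1-\varepsilon/2)k}$ queries, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $k(n)\le n-1$ be computable in time polynomial in $n$. Under the RSA assumption, the class of $k(n)$-bounded acyclic binary CP-nets is efficiently learnable from membership and equivalence queries if and only if $k(n)=O(\log n)$. In particular, the class of all acyclic binary CP-nets is not efficiently learnable.
\end{corollary}

\begin{proof}
A set of binary vectors of length $n-1$ is $(n-1,k)$-universal if it shows all $2^k$ patterns on every $k$ coordinates. Given such a set $U$, the algorithm of \cite[Section 7.2]{AMZ18} learns complete and incomplete $k$-bounded nets with $O(n|U|+nk\log n)$ membership queries, in time $\mathrm{poly}(n,|U|)$. A universal set of size $2^kk^{O(\log k)}\log n$ can be constructed in time polynomial in $n$ and that size~\cite{NSS95}. For $k=O(\log n)$ all of this is polynomial.

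Conversely, an efficient learner asks at most $n^c$ queries when $s=n$, for some constant $c$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$ and $C\ge\max\{C_0,2c\}$. If $k(n)$ is not $O(\log n)$, the class contains the hard targets for infinitely many $n$, which is a contradiction.
\end{proof}

The idea of the proof of Theorem~\ref{thm:main} is as follows. The hidden statement applies when a group of variables, called a register, holds a secret string $\gamma$. That register can be rewritten freely only while $B$ other registers hold certain signatures. Each of those can be rewritten freely only while $B$ further registers hold signatures, and so on down a tree. A query whose two outcomes enclose an entire rewriting learns nothing about the string written. A query that starts or ends in the middle of a rewriting can learn part of the string, but its outcome must then display the $B$ signatures below. The learner is thus forced to work through the whole tree. The same variables serve all nodes of one depth, so the tree can be far larger than the net.

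\section{Representing a Tree of Signatures as a CP-Net}\label{sec:construction}

Fix $\varepsilon$ and $C$. Throughout, $C$ is large in terms of $\varepsilon$, and $n$ is large in terms of both. Constants in $O(\cdot)$ and degrees of polynomials may depend on $\varepsilon$ and $C$.

Write $\Ver(pk,\cdot,\cdot)$ as a circuit of fan-in at most two with $W$ wires, inputs included, where $\lambda\le W\le\lambda^{c_0}$ for an absolute constant $c_0$. Put
\[
\lambda=\lfloor n^{1/(4c_0)}\rfloor,\qquad h=\lceil 8/\varepsilon\rceil,\qquad B=2^h,\qquad L=\Big\lfloor\frac{(1-\varepsilon/4)k}{h+2}\Big\rfloor,
\]
\[
D=2\lceil\log W\rceil,\qquad R=2W(hD+1).
\]
Then $W\le n^{1/4}$, $D\le\log n$, $L\ge2$ and $k\le R$.

A \emph{node} is a string $u$ over $\{0,\dots,B-1\}$ of length between $1$ and $L$. If its length is less than $L$, its \emph{children} are the strings $ui$. As a message, $u$ is the integer whose binary expansion is a $1$ followed by $h$ bits for each letter. This integer is below $2B^L$, which is polynomial in $\lambda$. Until Section~\ref{sec:proof} we fix a public key under which every node has exactly one signature.

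The \emph{trace} of $u$ is the list of values on all $W$ wires when the circuit is run on $(u,\sigma(u))$. To form $\code(u)\in\{0,1\}^R$, write each bit of the trace twice in succession, and repeat the resulting string $hD+1$ times. Whether a given string equals $\code(u)$ can be checked from $pk$ alone.

\subsection{The Clock}

The clock has digits $d_0,\dots,d_L$ with $d_j\in\{0,\dots,r_j\}$. Here $r_j=4B-1$ for $j\ge1$, and $r_0$ is the least number of the form $2^i-1$ that exceeds $R(D+4)+4$. Set $d_{L+1}=p_{L+1}=0$, and define the \emph{offset} $f_j$ and the \emph{position} $p_j$ of digit $j$ by
\[
f_j=\begin{cases}d_j&\text{if $d_{j+1}$ is even,}\\ r_j-d_j&\text{if $d_{j+1}$ is odd,}\end{cases}
\qquad\qquad p_j=r_jp_{j+1}+f_j.
\]
Since every $r_j$ is odd, $p_j\equiv d_j\pmod 2$ by downward induction.

Digit $j$ is stored in $\log(r_j+1)$ variables in Gray code: the $i$th most significant bit of $d_j$ is the parity of the first $i$ variables. Consecutive values then differ in one variable. A clock variable may flip exactly when this increases the offset of its digit. Flipping the $i$th variable increases $d_j$ if and only if the first $i$ variables have even parity. The rule is therefore a table whose parents are the earlier variables of digit $j$ and the variables of digit $j+1$.

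The \emph{time} of an outcome $a$ is $t(a)=p_0(a)$. For an integer $t\ge0$ let $T_j=\lfloor t/(r_0\cdots r_{j-1})\rfloor$. The \emph{digits of $t$} are $t_j=T_j\bmod r_j$ for $j<L$, and $t_L=T_L$.

\begin{example}
In a clock with two digits and $r_0=r_1=3$, the states $(d_1,d_0)=(0,2)$, $(0,3)$, $(1,3)$, $(1,2)$, $(1,1)$, $(1,0)$, $(2,0)$ form a sequence of flips. Their times are $2,3,3,4,5,6,6$. The clock may also jump, for instance from $(0,2)$ to $(1,2)$.
\end{example}

Call a pair $(a,b)$ of outcomes \emph{ordered} if $p_j(a)\le p_j(b)$ for all $j$.

\begin{lemma}\label{lem:clock}
The clock has the following properties.
\begin{enumerate}
\item No flip decreases any position $p_j$.
\item If $(a,b)$ is ordered, some sequence of clock flips leads from the clock state of $a$ to that of $b$ and visits every time from $t(a)$ to $t(b)$.
\item Let $j\le L$ and $0<g_i<r_i$ for $0\le i\le j$. The condition that $t_i=g_i$ for all $i\le j$ depends only on $d_0,\dots,d_{j+1}$. For each value of $d_{j+1}$ it holds for exactly one assignment to $d_0,\dots,d_j$.
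\end{enumerate}
\end{lemma}

\begin{proof}
(1) A flip in digit $i$ increases $p_i$ and leaves higher positions alone. Consider $j<i$ in decreasing order. If $p_{j+1}$ is unchanged, then so are $f_j$ and $p_j$. If $p_{j+1}$ increases, then $p_j$ does not decrease, because $0\le f_j\le r_j$.

(2) By downward induction we build a sequence for the digits from $j$ upward in which each flip increases $p_j$ by at most one. Take such a sequence for $j+1$. Before each flip that increases $p_{j+1}$, raise $f_j$ to $r_j$ in unit steps. That flip then changes $f_j$ to $0$ and leaves $p_j$ unchanged. At the end, raise $f_j$ to $f_j(b)$. This is possible because either $f_j=0$ at that point, or $p_{j+1}(a)=p_{j+1}(b)$ and hence $f_j(a)\le f_j(b)$.

(3) We have $T_0=p_0$. Suppose $T_i=p_i$ with $i<L$. Then $t_i\equiv f_i\pmod{r_i}$, so $t_i=g_i$ if and only if $f_i=g_i$, and in that case $T_{i+1}=p_{i+1}$. If $T_L=p_L$, then $t_L=f_L$. Thus the condition says that $f_i=g_i$ for all $i\le j$. Given $d_{j+1}$, this fixes $d_j,\dots,d_0$ in turn.
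\end{proof}

\subsection{The Schedule}

For $1\le\ell\le L$, an \emph{$\ell$-block} is a maximal interval of times with the same digits $t_\ell,\dots,t_L$. A $1$-block is called a \emph{round}. In every round, the times with $t_0=1,2,\dots$ are labeled in this order:
\begin{itemize}
\item two \emph{opening releases}, with values $0$ and $1$;
\item for $c=1,\dots,R$, a \emph{burst} of $D+2$ \emph{ticks} with values $0,1,0,\dots$, followed by the \emph{write steps} $(c,0)$ and $(c,1)$;
\item two \emph{closing releases}, with values $0$ and $1$.
\end{itemize}
The other times are idle. The ticks and write steps form the \emph{body} of the round.

For each \emph{level} $\ell\in\{1,\dots,L\}$ and each $i\in\{0,\dots,B-1\}$ there is a \emph{register} $X_{\ell,i}$. It consists of $R$ variables, called cells, if $\ell<L$, and of $k$ cells if $\ell=L$. An $\ell$-block \emph{serves} $X_{\ell,i}$ if $t_\ell=2+i$ or $t_\ell=B+3+i$. The \emph{center} of an $\ell$-block is its round with $t_1=\dots=t_{\ell-1}=B+2$. The center of a block serving $X_{\ell,i}$ is a \emph{session} of $X_{\ell,i}$, and has level $\ell$. A round is a session of at most one register.

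Thus every $(\ell+1)$-block contains exactly two sessions of each register of level $\ell$, one before its center and one after. The register $Z=X_{L,0}$ has exactly two sessions in all.

\subsection{Selectors, Locks and Preference Statements}

Each level $\ell$ has a \emph{selector} $\mu_\ell\in\{0,\dots,B-1\}$, stored in $h$ variables, and a \emph{lock}. For $\ell\ge2$, the lock of level $\ell$ is \emph{open} if
\begin{equation}\label{eq:open}
X_{\ell-1,i}=\code(\mu_L\cdots\mu_\ell\, i)\qquad\text{for all }i,
\end{equation}
and \emph{closed} otherwise. Condition~\eqref{eq:open} is a conjunction of \emph{tests} on at most three variables each. The tests say that the copies of each wire agree, that each gate is evaluated correctly, that each message bit equals the appropriate selector variable or constant, and that the output is $1$. There are at most $B(R+W+1)\le2^D$ tests, and we pad the list to length $2^D$ with tests that are always true. At level $1$ all tests are of this last kind, so the lock is always open.

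A lock consists of $h$ complete binary trees of depth $D$, whose vertices are variables. In each tree, the leaves correspond to the $2^D$ tests, and each inner variable has two \emph{inputs} below it. The $h$ roots, read as a number in $\{0,\dots,B-1\}$, form the \emph{key} of the level.

Finally, there is one more variable $v$. For $\gamma\in\{0,1\}^k$, the net $N_\gamma$ permits the clock flips and the following flips, and no others.
\begin{itemize}
\item[(R1)] A variable of $\mu_\ell$ may flip to $\beta$ at the opening release of value $\beta$ in a round with $t_1=\dots=t_{\ell-1}=1$, and at the closing release of value $\beta$ in a round with $t_1=\dots=t_{\ell-1}=2B+3$.
\item[(R2)] In a session of level $\ell$, any variable of the lock of level $\ell$ may flip to $\beta$ at a release of value $\beta$. At a tick of value $\beta$, a leaf may flip to $\beta$ if its test is true, and an inner variable may flip to $\beta$ if both of its inputs equal $\beta$.
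\item[(R3)] In a session of $X_{\ell,i}$, cell $c$ of this register may flip to $\beta$ at the write step $(c,\beta)$, provided that $\mu_\ell=i$ and the key of level $\ell$ is congruent to $c$ modulo $B$.
\item[(R4)] The variable $v$ may flip to $1$ if $Z=\gamma$.
\end{itemize}
Only the single statement (R4) depends on $\gamma$.

\begin{lemma}\label{lem:size}
These rules define a $k$-bounded acyclic CP-net with at most $n$ variables and at most $n$ statements. It can be written down in polynomial time from $pk$ and $\gamma$.
\end{lemma}

\begin{proof}
Order the variables as follows: the clock from digit $L$ down, the selectors, then for $\ell=1,\dots,L$ the lock of level $\ell$ from the leaves up followed by the registers of level $\ell$, and last $v$. Each rule reads only earlier variables. At any given time, (R1)--(R3) allow flips to only one value, so no context receives two statements.

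For a fixed variable, the times named in (R1)--(R3) are a union of $O(r_0)$ conditions of the form in Lemma~\ref{lem:clock}(3), all with the same $j$. Each holds for at most $4B$ assignments to $d_0,\dots,d_{j+1}$, and the variable has at most $2h$ parents outside the clock. Its table thus has $O(r_0)$ statements, as do the tables of the clock. There are $O(LW^2)$ variables and $r_0=O(W\log^2W)$, so the size is $O(W^3\log^3W)\le W^4\le n$.

The clock has at most $\log n+(h+2)L\le\log n+(1-\varepsilon/4)k$ variables, which is at most $k-2h$ when $C\ge8/\varepsilon$. The variable $v$ has exactly $k$ parents.
\end{proof}

We add variables with empty tables so that there are exactly $n$ in all.

By (R1), $\mu_\ell$ has four releases in each $\ell$-block, two before the body of the center and two after it. During a session of level $\ell$, no register of level $\ell-1$ and no selector $\mu_j$ with $j\ge2$ can change. \emph{The tests of a lock therefore keep their truth values throughout each of its sessions.}

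For an ordered pair $(a,b)$, the \emph{window} is the interval $[t(a),t(b)]$. It has at most $2^k$ elements. A \emph{run} performs, for each time of the window in increasing order, a possibly empty sequence of flips allowed at that time by (R1)--(R3). It must lead from $a$ to $b$ on all variables other than $v$ and the clock. The rules read the clock only through the time, and no rule reads $v$. Parts (1) and (2) of Lemma~\ref{lem:clock} therefore give the following.

\begin{lemma}\label{lem:run}
Let $a\ne b$. Then $N_\gamma$ entails $b\succ a$ if and only if $(a,b)$ is ordered and either
\begin{enumerate}
\item $a[v]=b[v]$ and there is a run, or
\item $a[v]=0$, $b[v]=1$, and there is a run in which $Z=\gamma$ at some moment.
\end{enumerate}
\end{lemma}

\section{Answering Membership Queries without the Secrets}\label{sec:simulation}

The outcomes in a query are arbitrary. They may place the clock in the middle of a burst and fill the locks and registers with any values. In this section we show that two signatures nevertheless suffice to answer the query, for almost all $\gamma$, unless the query displays the signatures at the top of the tree.

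\subsection{The Behavior of a Lock}

Fix a contiguous part of the body of a session and the truth values of the tests. Prescribe the initial values of some lock variables and the final values of some. The \emph{key word} of an evolution of the lock lists the key at cell $c$, for each $c$ that has a write step in this part. A word is \emph{feasible} if it is the key word of an evolution that obeys (R2) and the prescriptions. The \emph{profile} of a word consists of its first letter and the number of changes in each of its $h$ coordinates.

\begin{lemma}\label{lem:lock}
In this setting, the following hold.
\begin{enumerate}
\item If the lock is closed, each coordinate of a feasible word changes at most $D$ times.
\item If no values are prescribed, every word with at most $D$ changes in each coordinate is feasible. If moreover the lock is open, every word is feasible.
\item Feasibility can be decided in polynomial time.
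\item Feasibility depends only on the profile.
\end{enumerate}
\end{lemma}

\begin{proof}
The $h$ trees evolve independently, so it suffices to treat one tree and a binary word.

(1) Between two flips of an inner variable, each of its inputs must flip. Hence it flips at most once more often than either input. A leaf with a false test never flips, so the root flips at most $D$ times.

(3) A \emph{demand} $(\tau,\beta)$ on a variable requires the value $\beta$ just after time $\tau$. The prescriptions are demands at the start and at the end, and the word places demands on the root. Process the variables from the root down. Let $x$ have the demands $(\tau_1,\beta_1),(\tau_2,\beta_2),\dots$ in order of time, with a prescribed final value listed last. Start $x$ at $\beta_1$, or at $0$ if there are no demands. Whenever $\beta_i\ne\beta_{i+1}$, flip $x$ at the first tick of value $\beta_{i+1}$ in $(\tau_i,\tau_{i+1}]$. Fail if there is no such tick, or if $x$ is a leaf with a false test. Each flip to $\beta$ at time $\tau$ adds the demand $(\tau,\beta)$ to both inputs of $x$. If the procedure does not fail, it yields an evolution, in which the flips of one tick are performed from the leaves up.

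Conversely, suppose that some evolution $E$ exists. We show, from the root down, that the procedure does not fail and that its flips of $x$ match, in order, flips of $x$ in $E$ to the same values at the same or later times. By this claim for the variable above $x$, in $E$ the variable $x$ has the values $\beta_i$ at nondecreasing times $\tau'_i\ge\tau_i$. Here $\tau_i'=\tau_i$ unless the demand comes from a flip. If $\beta_i\ne\beta_{i+1}$, then $E$ flips $x$ to $\beta_{i+1}$ at a tick in $(\tau'_i,\tau'_{i+1}]$. So $x$ is not a leaf with a false test, and the first tick of value $\beta_{i+1}$ after $\tau_i$ comes no later than this flip. It also comes no later than $\tau_{i+1}$, since either $\tau_{i+1}=\tau'_{i+1}$, or $\tau_{i+1}$ is itself such a tick.

(2) Run the procedure on a word with $q$ changes. The root flips $q$ times, as there is a burst between any two cells. Below the root all demands come from flips, so a suitable tick always exists, and a variable at depth $j$ flips $\max\{q-j,0\}$ times. Failure thus requires both $q>D$ and a false test.

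(4) We first show that if some sequence of ticks takes the tree from one state to another, then so does a single burst. Extend the sequence to one with values $0,1,0,\dots$, and run the procedure with the two states prescribed. It does not fail. The root makes its flip, if any, by the second tick. Every other variable makes its last flip by the second tick, or at most one tick after the last flip of the variable above it. All flips therefore occur in the first $D+2$ ticks.

Now let $\kappa\ne\kappa'$ be words of length $q$ with the same profile, and let an evolution for $\kappa$ have the states $S_1,\dots,S_q$ at the $q$ cells. There is a nondecreasing map $\pi$ with $\pi(1)=1$, $\pi(q)=q$ and $\kappa_{\pi(i)}=\kappa'_i$ for all $i$. One burst leads from $S_{\pi(i)}$ to $S_{\pi(i+1)}$. Keeping the evolution before $S_1$ and after $S_q$, we obtain one for $\kappa'$.
\end{proof}

The next lemma says that a session with a closed lock cannot create or erase a codeword without leaving it readable.

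\begin{lemma}\label{lem:decode}
Given $pk$, a node $u$ and a string $y\in\{0,1\}^R$, one can in polynomial time either find $\code(u)$, or certify that no session whose key changes at most $hD$ times can turn $y$ into $\code(u)$ or $\code(u)$ into $y$. If $y=\code(u)$, the first alternative occurs.
\end{lemma}

\begin{proof}
In such a session, all cells written in some one of the $hD+1$ repetitions have the same residue $\kappa$ modulo $B$. Of the two adjacent cells that hold a bit of the trace, at least one has a different residue. The trace can therefore be read from $y$, given the repetition and $\kappa$. Check all $B(hD+1)$ candidates against the circuit.
\end{proof}

\subsection{Blocks inside the Window}

Fix an ordered pair $(a,b)$. A block is \emph{interior} if it is contained in the window, and \emph{cut} if it meets the window without being contained in it. A cut block contains $t(a)$ or $t(b)$. So there are at most two cut $\ell$-blocks, and each lies in a cut $j$-block for every $j\ge\ell$.

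A \emph{relaxed run} is defined like a run, except that in the sessions of interior blocks, (R3) applies without its conditions on the selector and the key. Every run is a relaxed run.

\begin{lemma}\label{lem:relax}
Every relaxed run can be turned into a run with the same history of $Z$.
\end{lemma}

\begin{proof}
Treat the levels $\ell=L,\dots,1$ in this order. For each interior $\ell$-block $Q$ that serves a register $X_{\ell,i}$, make three changes.

First, set $\mu_\ell$ to $i$ at its opening releases in $Q$, and restore the value it had at the end of $Q$ at its closing releases. Second, if $\ell\ge2$, consider each register of level $\ell-1$. Its two sessions in $Q$ belong to interior blocks. Use the first to write the content required by~\eqref{eq:open} at the center of $Q$, and the second to restore the content it had at the end of $Q$. Third, the lock of level $\ell$ is now open in the session of $Q$. By Lemma~\ref{lem:lock}(2), let it produce the key $c\bmod B$ at every cell $c$. The releases of the session join this evolution to the old states before and after the session.

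The session of $Q$ now obeys (R2) and (R3) in full. No value outside $Q$ has changed. Inside $Q$, the altered variables are read only in the session of $Q$ and in sessions of lower level. The latter belong to interior blocks and are treated later. Treating them alters nothing that the session of $Q$ reads. Registers of level $L$ are never altered.
\end{proof}

Call a session of $X_{\ell,i}$ \emph{free} in a relaxed run if its block is interior, or if the session lies inside the window, its lock is open and $\mu_\ell=i$ in its body. By Lemma~\ref{lem:lock}(2), a free session can be modified to take its register from any content to any other.

\begin{definition}\label{def:blind}
The \emph{default answer} to $(a,b)$ is yes if $a\ne b$, the pair is ordered, and either (i) $a[v]=b[v]$ and there is a relaxed run, or (ii) $a[v]=0$, $b[v]=1$, and there is a relaxed run in which both sessions of $Z$ are free. Otherwise it is no.
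\end{definition}

The default answer does not depend on $\gamma$.

\subsection{Computing the Default Answer}

\begin{definition}\label{def:expose}
Suppose that the time of an outcome lies in a session of $X_{\ell,i}$, and let $u=\mu_L\cdots\mu_{\ell+1}\,i$ be formed from its selectors. The outcome \emph{exposes} $u$ if $\ell=1$, or if it satisfies $X_{\ell-1,j}=\code(uj)$ for all $j$.
\end{definition}

An outcome exposes at most one node, and this node can be found using $pk$ alone. An outcome that exposes a node contains the signatures of all children of that node.

\begin{lemma}\label{lem:simulate}
The default answer to $(a,b)$ can be computed in time polynomial in $n$ from $pk$ and the signatures of the nodes that $a$ and $b$ expose.
\end{lemma}

\begin{proof}
We may assume that the pair is ordered and agrees on the padding variables. Call a session \emph{marginal} if its block is cut and its body meets the window. There are at most $2L$ marginal sessions. Such a session is \emph{whole} if it lies inside the window. Otherwise it is \emph{broken}, and contains $t(a)$ or $t(b)$.

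\emph{Step 1: plans.} A \emph{plan} fixes the history of each $\mu_j$ within the cut $j$-blocks, and \emph{marks} some of the whole marginal sessions. A mark requires the lock to be open. Since $\mu_j$ has four releases in a $j$-block, there are at most $B^{10L}4^L=2^{O(k)}$ plans, and we try them all. By scanning the window, we discard a plan unless each selector history extends to one that obeys (R1) and leads from $a$ to $b$. In case (ii) of Definition~\ref{def:blind}, we also require each session of $Z$ to belong to an interior block, or to be marked with $\mu_L=0$. Note that a plan fixes $\mu_\ell,\dots,\mu_L$ in every marginal session of level $\ell$.

\emph{Step 2: locks.} Between two bodies of the same level, the lock has releases of both values. Its evolutions in different bodies are therefore independent, and the endpoints constrain a lock variable $x$ only as follows. Its initial value in a body is $a[x]$, unless a release of that lock with value $1-a[x]$ comes earlier in the window. Its final value in a body is $b[x]$, unless a release of that lock with value $b[x]$ comes later in the window. If no body of the level meets the window, we check directly that $a[x]=b[x]$ or that the lock has a release of value $b[x]$ in the window. In particular, nothing is prescribed for a session that lies inside the window.

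We now assign \emph{admissible} key words to each marginal session. For a marked session, all words are admissible. For a whole unmarked session, the words with at most $D$ changes in each coordinate are admissible. By Lemma~\ref{lem:lock}, these are feasible whatever the tests are, and they are the only feasible words if the lock is closed. For a broken session, the truth values of the tests can be read from $a$ or $b$, and the admissible words are the feasible ones. If a broken session has no feasible word, there is no relaxed run. In every case, admissibility is decidable in polynomial time and depends only on the profile.

\emph{Step 3: registers.} A marked session of level $\ell+1$ \emph{pins} each register of level $\ell$ to the codeword required by~\eqref{eq:open} at that time. Every register is also pinned to its content in $a$ at the start and to its content in $b$ at the end. Given the checks of Step 2, a relaxed run of the required kind exists if and only if, for some plan, every register can pass from each pin to the next, using arbitrary writes in the sessions of interior blocks and using (R3) with admissible words in marginal sessions. Indeed, a relaxed run yields such a plan when we mark the whole marginal sessions whose locks are open. Conversely, the pins make the locks of marked sessions open, so all the chosen words are feasible.

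Each session belongs to one register and lies between two consecutive pins of it. These passages can thus be checked independently. A passage is possible if it includes the session of an interior block, or a marked session with the correct selector value. Assume that it includes neither, and ignore sessions with the wrong selector value. At most two sessions remain, both marginal.

\emph{Step 4: passages between known strings.} Suppose that both pinned strings $y,y'$ are known. We need admissible words such that, for every cell $c$ with $y_c\ne y'_c$, one of the sessions has the write step $(c,y'_c)$ in the window and has key $c\bmod B$ there. For $c=1,\dots,R$, compute the pairs of profiles of those prefixes of the two words that meet this requirement up to cell $c$. A profile determines the last letter, so each set of pairs is computable from the previous one. There are $O(R^{2h})$ pairs. At the end, test them for admissibility.

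\emph{Step 5: finding the pinned strings.} Suppose that the passage of $X_{\ell,i}$ starts at a pin $\code(u)$ at the center of an $(\ell+1)$-block $Q$. Let $P$ be the $\ell$-block in $Q$ that serves $X_{\ell,i}$ and follows the center. By our assumption $P$ is not interior, so the window ends before $P$ does. Hence the next pin is the known string $y=b[X_{\ell,i}]$, and the only session that can remain in the passage is that of $P$.

If no session remains, or it is whole and unmarked, or it is broken with a closed lock, then there are at most $hD$ changes of key. Lemma~\ref{lem:decode} either shows that the passage is impossible or finds $\code(u)$.

Otherwise the session is broken, its lock is open, and $\mu_\ell=i$. It contains $t(b)$. From the center of $Q$ to $t(b)$ we have $1<t_\ell<2B+3$, so $\mu_{\ell+1},\dots,\mu_L$ do not change. Hence $b$ exposes $u$. We are given $\sigma(u)$ and can compute $\code(u)$.

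A passage that ends at a pin $\code(u)$ is handled symmetrically, with $a$ and the serving block that precedes the center. In all cases, either the passage is refuted or Step 4 applies.
\end{proof}

\subsection{The Hidden Statement}

Write $u^*$ for the node consisting of the single letter $0$. It is the node that can be exposed in a session of $Z$.

\begin{lemma}\label{lem:hidden}
If neither $a$ nor $b$ exposes $u^*$, then the default answer to $(a,b)$ is the correct answer in $N_\gamma$ for all but at most $2^{\varepsilon k/2}$ strings $\gamma$. For any pair, a positive default answer is correct for all $\gamma$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:run} and~\ref{lem:relax}, only the case $a[v]=0$, $b[v]=1$ needs attention. If the default answer is yes, use the two free sessions to write $\gamma$ into $Z$ and then to write $b[Z]$. By the same two lemmas, $N_\gamma$ entails $b\succ a$.

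Suppose that the default answer is no, but that $Z=\gamma$ at some moment of some run. One of the two sessions of $Z$ is not free in this run. If it met the window with an open lock and $\mu_L=0$, it would contain $t(a)$ or $t(b)$, and that outcome would expose $u^*$. So either it writes nothing, or its key changes at most $\Delta=hD$ times.

Let $y$ be the content of $Z$ after the writes of the first session and before those of the second. Then $y$ differs from $a[Z]$, or from $b[Z]$, only in cells that are writable under one key word of length $k$ with at most $\Delta$ changes. There are at most $(3k/\Delta)^\Delta B^{\Delta+1}$ such words, and each makes at most $k/B+\Delta+1$ cells writable.

Cells are written in order. Every content of $Z$ in the run therefore consists of a prefix of $y$, one bit, and a suffix of $a[Z]$, or of a prefix of $b[Z]$, one bit, and a suffix of $y$. This gives at most $4k$ strings for each $y$. The number of possible $\gamma$ is thus at most
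\[
8k\,(3k/\Delta)^\Delta\,(2B)^{\Delta+1}\,2^{k/B}.
\]
Since $\Delta\le hk/C$ and $1/B\le\varepsilon/8$, the logarithm of this number is at most
\[
\frac{\varepsilon k}{8}+\frac{hk}{C}\Big(\log\frac{3C}{h}+h+1\Big)+\log(16Bk).
\]
This is at most $\varepsilon k/2$ when $C$ and $n$ are large.
\end{proof}

\section{Learning with Both Types of Queries}\label{sec:proof}

It remains to choose the counterexamples and to count the signatures that a learner can collect. For reference, we repeat the statement to be proved.

\thmMain*

\begin{proof}
The target is $N_\gamma$, for a key pair from Lemma~\ref{lem:sig} and an independent uniform $\gamma\in\{0,1\}^k$. Lemma~\ref{lem:size} holds for every public key and gives the bounds on size and indegree. We ignore the negligible event that the keys violate Lemma~\ref{lem:sig}(1). The learner receives the graph and all statements except (R4). Let $q=2^{(1-\varepsilon)k}$.

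\emph{Counterexamples.} Let $a^*$ be the outcome in which all variables are $0$. In $b^*$, let every clock digit have offset $r_j$, let $v=1$, and let all other variables be $0$. The pair is ordered, $t(a^*)=0$, and $t(b^*)\ge r_0r_1\cdots r_L$, so both blocks serving $Z$ are interior. The relaxed run without any flips shows that the default answer is yes. By Lemma~\ref{lem:hidden}, every $N_\gamma$ entails $b^*\succ a^*$.

Consider a hypothesis $H$. If no statement of $H$ prefers the value $1$ for $v$, then $(a^*,b^*)$ is a counterexample, and the oracle returns it. Otherwise, extend the context of the first such statement by zeros to an outcome $x$, and let $x'$ result from $x$ by setting $v=1$. Then $H$ entails $x'\succ x$. In $N_\gamma$, a sequence of flips from $x$ to $x'$ can flip only $v$, because the other variables form an acyclic net and must return to their start. So $N_\gamma$ entails $x'\succ x$ only if $x[Z]=\gamma$. Call $x[Z]$ the \emph{guess} of $H$. If the guess is wrong, the oracle returns $(x,x')$. If it is right, the oracle gives any correct reply. Observe that a hypothesis equivalent to the target must have the guess $\gamma$.

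\emph{A simulation without $\gamma$.} We run the learner, within its bounds on time and queries, using only $pk$ and requests for signatures. Equivalence queries are answered as if every guess were wrong. On a membership query $(a,b)$ we find the exposed nodes. If one of them has a child whose signature we have not yet requested, we read that signature from the query, output it as a forgery, and stop. Otherwise we request the signatures of the exposed nodes and give the default answer.

By Lemma~\ref{lem:simulate}, this takes time polynomial in $n$, and hence in $\lambda$. By Lemma~\ref{lem:sig}(2), a forgery occurs with negligible probability.\footnote{Formally, the forger is given $\lambda$ and picks $n$ at random among the polynomially many values that correspond to it.}

If no forgery occurs, a node is exposed only after all of its children have been exposed. Before $u^*$ can be exposed, all its $B^{L-1}$ descendants of length $L$ must have been exposed. Since $h/(h+2)\ge1-\varepsilon/4$, we have
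\[
B^{L-1}\ \ge\ 2^{(1-\varepsilon/4)^2k-2h}\ \ge\ 2^{(1-\varepsilon/2)k-2h}\ >\ 2q.
\]
Each query exposes at most two nodes, so $u^*$ is never exposed.

\emph{Comparison with the real interaction.} Fix keys and random bits of the learner for which no forgery occurs. The simulation is then determined and does not involve $\gamma$. Call $\gamma$ \emph{exceptional} if it makes one of the default answers wrong, or if it is the guess of one of the hypotheses, including the final output. By Lemma~\ref{lem:hidden}, at most $(q+1)2^{\varepsilon k/2}$ strings are exceptional. For every other $\gamma$, the real interaction coincides with the simulation, query by query, and the output is not equivalent to $N_\gamma$. The probability of identifying the target is therefore at most
\[
\lambda^{-\omega(1)}+\frac{(q+1)\,2^{\varepsilon k/2}}{2^k}\ \le\ \lambda^{-\omega(1)}+2^{1-\varepsilon k/2}\ =\ o(1).\qedhere
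\]
\end{proof}

\section{Conclusion}

Under the RSA assumption, the efficient learnability of acyclic CP-nets from membership and equivalence queries depends on the form of the counterexamples. With swaps, the cost is polynomial in the size of the target. With arbitrary pairs, polynomial time is achievable exactly up to logarithmic indegree, which is the range that membership queries already cover on their own. In our construction the learner knows a preference that its hypothesis misses, knows which table is at fault, and may ask for any comparison. It still cannot find the missing statement in polynomial time.

The result has three limits. First, the targets are incomplete. This is unavoidable, because a complete net of size $s$ has indegree at most $\log s$ and is thus efficiently learnable by the method of~\cite{AMZ18}. Second, the proof uses that hypotheses list their statements explicitly, so that the oracle can refute an invented statement. Third, the theorem concerns learners with limited running time and says nothing about the number of queries needed by others.

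Any signature scheme with the properties in Lemma~\ref{lem:sig} can replace RSA. We do not know whether one-way functions suffice. It would also be useful to characterize the classes of graphs, beyond trees and those of logarithmic indegree, on which an arbitrary counterexample can be efficiently reduced to a swap.

\appendix

\section{Unique Signatures from the RSA Assumption}

The following argument is essentially that of~\cite{MRV99}. We include it because we need the entire accepted string to be unique, and the verifier to be independent of $M$.

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
Identify the field with $2^\lambda$ elements with the integers below $2^\lambda$. The public key consists of an RSA modulus $m<2^\lambda$, a uniform $y\in\mathbb{Z}_m^*$, and a uniform polynomial $F$ of degree less than $\lambda^2$ over the field. The secret key adds the factors of $m$. Let $e_u$ be the first prime among the integers
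\[
2^\lambda+F\big((u\lambda^2+j)\bmod 2^\lambda\big),\qquad j=0,\dots,\lambda^2-1.
\]
It can be found in deterministic polynomial time~\cite{AKS04}. The predicate $\Ver(pk,u,z)$ accepts if $e_u$ exists, $z<m$ and $z^{e_u}\equiv y\pmod m$.

The $\lambda^2$ candidates for one message are independent, and each is prime with probability $\Omega(1/\lambda)$. For large $\lambda$, the candidates for all messages below $M(\lambda)$ are pairwise independent. So, except with negligible probability, the primes $e_u$ of these messages exist and are distinct. Since $e_u$ is a prime larger than $m$, raising to the power $e_u$ permutes $\mathbb{Z}_m^*$. Hence $y$ has exactly one $e_u$th root, which can be computed from the factors of $m$. This proves (1).

For (2), let $(m,e,x)$ be an RSA instance, and choose $w<M(\lambda)$ uniformly. Sample the $\lambda^2$ candidates for $w$, replace the first prime among them (if any) by $e$, and interpolate $F$. Then $F$ is uniform and independent of $w$. Give up if the primes $e_u$ do not all exist or are not distinct. Let $E$ be the product of the $e_u$ over all $u<M(\lambda)$ other than $w$, and set $y=x^E$, which is uniform in $\mathbb{Z}_m^*$. A request for $u\ne w$ is answered by $x^{E/e_u}$. If $w$ is requested, give up.

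If the forger succeeds with probability $\delta$, then with probability at least $\delta/M(\lambda)$, up to a negligible term, it outputs $z$ with $z^e\equiv x^E$. Choose integers $\alpha,\beta$ with $\alpha e+\beta E=1$. Then $(x^\alpha z^\beta)^e\equiv x\pmod m$. By the RSA assumption, $\delta$ is negligible.
\end{proof}

\end{document}
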